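# The Cost of a Mislabeled Sample under the Generalized Condensed Nearest Neighbor Rule: A Sharp Threshold in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how large the absorption parameter ρ of the generalized condensed nearest neighbor (GCNN) rule must be to keep data reduction from magnifying a labeling error. We take bounded, separated classes in $\mathbb R^d$ with a bounded density, mislabel one sample, and let first the sample size and then $d$ tend to infinity. The cost of the error is the probability of the region that it misclassifies. We prove that there is a threshold at $\rho_*=\sqrt2-\sqrt{4-2\sqrt2}\approx0.3318$. Below it, GCNN multiplies the cost incurred by the unreduced 1-NN rule by a factor exponential in $d$, whose base we determine. Above it, the factor tends to 1. For uniformly distributed data with about $\kappa^d$ mislabeled samples, the threshold moves to $\kappa\rho_*$.

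## 1. Introduction

Instance-based data reduction replaces a training set by a subset of prototypes. The condensed nearest neighbor (CNN) rule (Hart [1]) adds prototypes until every sample is classified correctly. GCNN (Chou et al. [2]) continues until every sample is classified with margin $\rho\delta_n$, where $\delta_n$ is the least distance between samples with different labels. In the experiments of [2], CNN loses accuracy and increasing ρ recovers most of the loss. The consistency theorem of [2] holds for every ρ, so it does not explain this. Later theory bounds the number of prototypes (Christiansen [3], Gottlieb et al. [4]), or uses large multiplicative margins to guarantee approximate answers in the worst case (Flores-Velazco and Mount [5]).

In this paper, we study one source of the loss. A mislabeled sample becomes a prototype, its Voronoi cell is misclassified, and discarding its neighbors enlarges that cell. In the limit of many samples and then high dimension, with separated classes, we find the following. First, CNN enlarges the cell by the factor $(4/3)^{d/2+o(d)}$. Second, the base of this exponential decreases with ρ along an explicit curve and reaches 1 at $\rho_*$. Third, for $\rho>\rho_*$, the enlargement is exponentially small. Fourth, since $\delta_n$ is a global quantity, labeling errors weaken each other's protection: for uniform data with $3.02^d$ errors, no $\rho<1$ suffices.

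The closest earlier results concern cells cut out by independent points. Devroye et al. [6] found the limit law of the unreduced cell. Laarhoven [7], following Pivovarov [8], showed that keeping only the $\alpha^d$ nearest of a set of uniform random points enlarges the cell by $(\alpha^4/(4\alpha^2-4))^{d/2+o(d)}$ for $1<\alpha\le\sqrt2$. Our exponent is his, evaluated at a radius α determined by ρ. The new task is to find that radius. GCNN selects its points in random order, and each selection depends on the earlier ones. We control this dependence by combining a positive-definiteness inequality of the type of Sidel'nikov [9] with the Brunn–Minkowski inequality.

Section 2 reduces GCNN near a mislabeled sample to a process on Poisson points. Section 3 proves the threshold theorem, Section 4 evaluates it numerically, and Section 5 concludes.

## 2. GCNN Near a Mislabeled Sample

Fix $\rho\in[0,1)$. A sample $x$ is *absorbed* if
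$$\|x-q\|-\|x-p\|>\rho\delta_n,$$
where $p$ is the nearest prototype with the label of $x$ and $q$ is the nearest with another label. GCNN starts with one uniformly random sample of each label. In each round, every label that has unabsorbed samples selects one of them, uniformly at random, as a prototype. The process ends when all samples are absorbed. Test points receive the label of the nearest prototype. The case $\rho=0$ is the version of CNN considered here.

Let μ have a bounded density $f$ on $\mathbb R^d$, $d\ge2$. We assume that μ is carried by finitely many bounded classes of positive probability, at least two, at mutual distance at least $\Delta>0$. We draw $n$ independent samples. Each of the first $m$, denoted $z_1,\dots,z_m$, receives the label of another class, as a fixed function of its true class. If $m>1$, we also assume that μ is uniform on some set. The *cost* of $z_1$ is
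$$D_n=n\,\mu(\text{Voronoi cell of }z_1\text{ among the prototypes}),$$
with $D_n=0$ if $z_1$ is not selected.

We now describe the limit of $D_n$. Let $B_s$ be the ball of radius $s$ about 0, and let λ be Lebesgue measure, normalized so that $\lambda(B_s)=s^d$. Let Π be a Poisson process of intensity λ whose points carry independent uniform *times* in $(0,1)$. Let δ be the smallest norm of a point in Π or in $m-1$ independent copies of Π, and put $g=\rho\delta$.

We say that $p$ *covers* $x$ if $\|x\|-\|x-p\|>g$. For $\|x\|\ge g$, this is equivalent to
$$2\langle x,p\rangle>\|p\|^2+2g\|x\|-g^2. \tag{1}$$
Covering requires $\|p\|<2\|x\|$. If $p$ covers $x$, it also covers $ux$ for all $u\ge1$.

Scan the points of $\Pi\cap B_T$ in order of time, and keep a point as a prototype unless an earlier prototype covers it. Let $T\to\infty$. Denote by $V$ the λ-volume of the Voronoi cell of 0 with respect to the prototypes, and by $V_0$ the same volume with respect to all of Π. Then $V_0$ is the limiting cost under the unreduced 1-NN rule. It has mean 1 and variance at most $6(3/4)^{d/2}$ [6, Theorems 1–3].

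**Lemma 1.** *Almost surely, the scan stabilizes on bounded sets as $T\to\infty$. For fixed $d$, $m$ and ρ, the cost $D_n$ converges in distribution to $V$.*

*Proof. Step 1: screens.* Call $a>\max(1,100dg)$ a *screen* if the points of $\Pi\cap B_{3a\sqrt d}$ with time at most $a^{-d}$ are exactly $2d$ points, one within $a/(100d)$ of each vector $\pm ae_i$. These points do not cover one another, and nothing outside $B_{3a\sqrt d}$ covers them, so they are kept. By (1), together they cover everything outside $B_{a\sqrt d}$. Hence prototypes outside $B_{3a\sqrt d}$ affect neither the scan inside that ball nor the cell of 0.

The maps $(x,t)\mapsto(ax,a^{-d}t)$ preserve the Poisson process on $\mathbb R^d\times(0,\infty)$ and are mixing. The configuration above has positive probability, so arbitrarily large screens exist almost surely. This proves the first claim.

*Step 2: before $z_1$ is selected.* Implement the random choices by giving each sample a fresh random priority in every round. Let $\delta_n'$ be the value of $\delta_n$ without $z_1$. For $y>0$, let $Q(y)$ be the output of the run that omits $z_1$ and uses the margin $\rho\min(y,\delta_n')$. Let $Y$ be the distance from $z_1$ to its nearest sample. With probability tending to 1, that sample is a correctly labeled member of the true class of $z_1$. The actual run then agrees with the run for $y=Y$ until $z_1$ is selected.

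In these runs, a correctly labeled prototype $p$ lies at distance at least $(1-\rho)\min(\Delta,\min_j\|p-z_j\|)$ from the earlier prototypes of its label. With probability tending to 1, no other sample is within $n^{-2}$ of any $z_j$. Packing in dyadic shells then gives $|Q(y)|=O(\log n)$, uniformly in $y$.

Associate with $Q(y)$ the bisectors of its pairs and one hyperplane through each of its points. Put $h=Tn^{-1/d}$, with $T$ fixed. By the Vapnik–Chervonenkis (VC) inequality [10, Chapter 12], the largest number of samples within $2h$ of a hyperplane is $O_P(n^{1-1/d}+\sqrt n)$. So, uniformly in $y$, only $o_P(n)$ samples are within $2h$ of the hyperplanes of $Q(y)$.

Suppose that $Y\le h$ and that $z_1$ is within $h$ of a hyperplane of $Q(Y)$. Then $z_1$ lies on the sphere of radius $Y$ about one of those samples. Integrating over the radius shows that such positions form a set of volume $o_P(n)h^d=o_P(1)$. This set does not depend on $z_1$, and $f$ is bounded, so the event has probability $o(1)$.

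Since $\limsup_n\Pr\{Y>h\}\to0$ as $T\to\infty$, two facts hold with probability tending to 1. First, $Q(Y)$ classifies $z_1$ as it does its nearest sample, so the actual run must select $z_1$. Second, for every fixed $T$, no prototype selected before or together with $z_1$ is within $Tn^{-1/d}$ of it.

*Step 3: after $z_1$ is selected.* Condition on $z_1,\dots,z_m$ and put the origin at $z_1$. Take a sufficiently small ball $W$ about it, independent of $n$. From now on, a correctly labeled sample in $W$ is absorbed exactly when a prototype covers it, with $g=\rho\delta_n$, and it then stays absorbed. We may therefore give these samples independent uniform times, and take the earliest unabsorbed one whenever the random choice falls in $W$.

Rescale so that the intensity of the samples at $z_1$ is λ. Almost surely, the $z_j$ are Lebesgue points of $f$. Thus the samples near them converge, in total variation on bounded sets, to $m$ independent copies of Π, and the rescaled $\delta_n$ converges jointly to δ. With probability close to 1, there is a screen of bounded size. By Step 2, its ball contains no prototype from the earlier phase. By Step 1, the cell of $z_1$ is then the one produced by the scan. Finally, $n\mu$ converges to λ on bounded rescaled sets. ∎

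## 3. The Threshold of GCNN

We now let $d\to\infty$, with ρ fixed and $m^{1/d}\to\kappa\in[1,\infty]$. Since $\delta^d$ is exponential with mean $1/m$, the margin $g$ converges in probability to
$$\gamma=\rho/\kappa .$$
"With high probability" (w.h.p.) refers to this limit. We write $X\lesssim a$ if $X\le a+\varepsilon$ w.h.p. for every $\varepsilon>0$, and define $\gtrsim$ similarly.

We reveal δ at time 0, together with the point $p_0$ of Π of norm δ, if there is one. The other points then arrive at rate λ outside $B_\delta$. We use Lenglart's inequality [11]: if Σ is the sum of a nonnegative predictable weight over these arrivals, and $I$ is the integral of the weight against the intensity, then
$$\Pr\{\Sigma\ge x\}\le y/x+\Pr\{I\ge y\}\qquad(x,y>0). \tag{2}$$
Let $U$ be one coordinate of a uniformly random unit vector. We also use the standard cap bounds $\Pr\{U\ge c\}\le(1-c^2)^{(d-1)/2}$ for $c\in[0,1]$, and $\Pr\{U\ge c\}\ge d^{-O(1)}(1-c^2)^{d/2}$ for fixed $c\in(0,1)$.

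The first lemma says that, in the directions of many of its own points, a convex body has caps essentially as heavy as those of a ball.

**Lemma 2.** *Fix $c\in(0,1)$. Let $C\subset B_s$ be a convex body, and suppose that $S=\{x\in C:\|x\|\ge(1-1/d)s\}$ satisfies $\lambda(S)\ge\lambda(C)/d^2$. For large $d$, at least half of the points $x\in S$, by volume, satisfy*
$$\lambda\{p\in C:\langle p,x\rangle>cs^2\}\ge d^{-O(1)}(1-c^2)^{d/2}\lambda(S).$$
*The constants depend only on $c$.*

*Proof.* Take $s=1$. For $\xi\ge0$, put $\Phi(\xi)=\mathrm Ee^{\xi U}$ and $M_x(\xi)=\int_Ce^{\xi\langle x,p\rangle}d\lambda(p)$. The kernel $e^{\xi\langle\cdot,\cdot\rangle}$ is positive semidefinite, and its average over the unit sphere in one variable is the constant $\Phi(\xi)$. Hence its double integral against any probability measure on the sphere is at least $\Phi(\xi)$. Normalizing two points of $S$ changes their inner product by at most $2/d$. Thus, for every $T\subset S$,
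$$\int_TM_x(\xi)\,d\lambda(x)\ge e^{-2\xi/d}\lambda(T)^2\Phi(\xi).$$
It follows that $M_x(\xi)<\eta e^{-2\xi/d}\lambda(S)\Phi(\xi)$ on at most a fraction η of $S$.

By the lower cap bound at $(1+c)/2$, there is an integer $H=O(d)$ with $\Phi(H)\ge e^{Hc+d}$. Apply the last observation with $\eta=1/(2H+2)$ and $\xi=0,1,\dots,H$. Both $\log M_x$ and $\log\Phi$ are 1-Lipschitz, so half of the points $x\in S$ satisfy
$$M_x(\xi)\ge d^{-O(1)}\lambda(S)\Phi(\xi)\quad\text{for all }\xi\in[0,H]. \tag{3}$$

Fix such an $x$, and let $G(u)=\lambda\{p\in C:\langle p,x\rangle>u\}$. This function is nonincreasing, and it is log-concave by the Brunn–Minkowski inequality. Integration by parts gives
$$M_x(\xi)\le(1+2\xi)\sup_ue^{\xi u}G(u). \tag{4}$$
At $\xi=H$, (3) and (4) show that the supremum exceeds $e^{Hc}\lambda(C)$, so it is attained at some $u>c$. Hence $G(c)>0$, and $\log G$ has a supergradient $-\xi$ at $c$ with $\xi\in[0,H]$. For this ξ, the supremum in (4) is $e^{\xi c}G(c)$. Since $\Phi(\xi)\ge e^{\xi c}\Pr\{U\ge c\}$, the claim follows from (3). ∎

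Let $A_t$ be the set of points not covered by the prototypes kept up to time $t$. This set need not be convex, so we compare it with the convex sets
$$K_t(\beta)=\{x:2\langle x,p\rangle\le\|p\|^2+\beta\text{ for every prototype }p\text{ kept up to time }t\}.$$
The final Voronoi cell is $K_1(0)$. By the Brunn–Minkowski inequality,
$$v_t(\beta)=\lambda(K_t(\beta)\cap B_d)^{1/d}$$
is concave in β on the interval where it is positive.

For $a>\gamma$, define $\theta_a\in(0,\pi/3]$ by $2\sin(\theta_a/2)=1-\gamma/a$, and put
$$c_a=\cos\theta_a,\qquad \ell_a=a\sin\theta_a,\qquad t_a=\ell_a^{-d},\qquad b_a=2\gamma a-\gamma^2=a^2(2c_a-1),$$
$$k_a=\frac{\gamma}{ac_a}=\frac{1-2\sin(\theta_a/2)}{\cos\theta_a},\qquad L_a(\beta)=\frac{a^2+\beta}{2ac_a}.$$
Then $L_a(b_s)=a+k_a(s-a)$. The expression for $k_a$ is a decreasing function of $\theta_a$. As $a$ grows, $\theta_a$ does not decrease, $k_a$ does not increase, and $\ell_a$ increases from 0 to ∞.

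Let $r$ be the solution of $\ell_r=1$. We omit the subscript when $a=r$. Thus $r=1/\sin\theta$, where θ is the unique solution in $(0,\pi/3]$ of
$$\gamma\sin\theta=1-2\sin(\theta/2). \tag{5}$$
The angle θ decreases with γ, and it equals $\pi/4$ at $\gamma=\rho_*=\sqrt2-\sqrt{4-2\sqrt2}$.

**Lemma 3.** *For fixed $a\ge r$ and $\beta\ge b_a$, we have $v_{t_a}(\beta)\lesssim L_a(\beta)$.*

*Proof.* First let $\beta=b_a$, so that $L_a(\beta)=a$. Fix $\varepsilon>0$ and a much smaller $\eta>0$. Condition on δ. W.h.p., $\delta<a$ and $2g(a+\eta)-g^2\ge b_a$. By (1), every point of $K_t(b_a)$ outside $B_{a+\eta}$ is then uncovered.

Put $K=K_t(b_a)\cap B_d$, and suppose that $\lambda(K)\ge(a+\varepsilon)^d$. The set $B_d\setminus B_a$ is covered by $O(d\log d)$ shells $\{(1-1/d)s\le\|x\|\le s\}$ with $s\ge a$. One of them meets $K$ in a set $S$ with $\lambda(S)\ge\lambda(K)/d^2$. By Lemma 2, for half of the points $x\in S$, the cap
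$$\{p\in K\cap B_s:\langle p,x\rangle>c_as^2\}$$
has volume at least $d^{-O(1)}((a+\varepsilon)\sin\theta_a)^d$.

The bounding hyperplane of this cap is at distance at least $c_aa$ from 0. So the part of the cap in $B_{a+\eta}$ has volume at most $((a+\eta)^2-c_a^2a^2)^{d/2}$. For small η, the remaining part has volume at least $J=\ell_a^de^{\varepsilon'd}$, for some $\varepsilon'>0$. An arrival $p$ in this part is kept, and it removes $x$ from $K$, because
$$2\langle x,p\rangle>s^2+(2c_a-1)s^2\ge\|p\|^2+b_a .$$

Let $Z_t$ equal $\lambda(K)$ if $\lambda(K)\ge(a+\varepsilon)^d$, and 0 otherwise. We have shown that $Z_t$ decreases at expected rate at least $JZ_t/(2d^2)$. Therefore
$$\mathrm EZ_{t_a}\le d^d\exp(-e^{\varepsilon'd}/(2d^2))\to0,$$
which proves $v_{t_a}(b_a)\lesssim a$.

Next, put $\beta_0=a^2c_a^2-\ell_a^2=a^2(2c_a^2-1)<b_a$. A point $x$ can be excluded from $K_{t_a}(\beta_0)$ only by an arrival within distance $\sqrt{\|x\|^2-\beta_0}$ of it. For $\|x\|\le ac_a-\varepsilon$, this distance is bounded away from $\ell_a$ from below, so the expected number of such arrivals by time $t_a$ tends to 0. Hence $v_{t_a}(\beta_0)\gtrsim ac_a=L_a(\beta_0)$.

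The function $v_{t_a}$ is concave and $L_a$ is affine. The lower bound at $\beta_0$ and the upper bound at $b_a$ therefore give the upper bound at every $\beta\ge b_a$. ∎

**Lemma 4.** *Let $N(s)$ be the number of prototypes in $B_s$. Put $w(s)=s$ for $s\le r$, and $w(s)=r+k(s-r)$ for $s>r$. Then $N(s)^{1/d}\lesssim w(s)$ for every fixed $s>0$.*

*Proof.* For $s\le r$, count all the points of $\Pi\cap B_s$. For $s>r$, by (2), it suffices to bound $\int_0^1\lambda(A_t\cap B_s)\,dt$. The times $t\le t_s$ contribute at most $(s/\ell_s)^d\le r^d$.

We have $A_t\cap B_s\subset K_t(2gs-g^2)$, and $2gs-g^2\to b_s$. Thus, for $a\in[r,s]$, Lemma 3 gives
$$\big(t_a\lambda(A_{t_a}\cap B_s)\big)^{1/d}\lesssim\frac{a+k_a(s-a)}{\ell_a}\le r+k(s-r).$$
Here we used $a/\ell_a\le r$, $k_a\le k$ and $\ell_a\ge1$. Apply this on a finite grid in $[r,s]$ on which consecutive values of $\ell_a$ have ratio at most $1+\varepsilon$. Since $A_t$ shrinks with $t$, the bound follows. ∎

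**Lemma 5.** *Suppose that $\gamma\le0.42$. There is $\eta>0$ with the following property. If*
$$\max(0,r^2c^2-1)\le\beta\le b+\eta\quad\text{and}\quad0<u<L(\beta),$$
*then w.h.p. all but an exponentially small fraction of the sphere of radius $u$ lies in $K_1(\beta)$. In particular, $v_1(\beta)\gtrsim L(\beta)$.*

*Proof.* We first check that $k<c/(1+c)$. If $\theta\ge45^\circ$, then $k\le\rho_*<1/3\le c/(1+c)$. Otherwise, (5) gives $42^\circ<\theta<45^\circ$, and then $k<0.39<\sqrt2-1<c/(1+c)$. Consequently,
$$k\le\frac{c^2}{1-c^2}\cdot\frac{r^2-\beta}{r^2+\beta} \tag{6}$$
for $0\le\beta\le b+\eta$ and small η. Indeed, the right side decreases in β and equals $c/(1+c)$ at $\beta=b$.

Write $v=L(\beta)$, so that $v\ge rc$, and put $y(s)=(s^2+\beta)/(2sv)$. Then $y(r)=c$. We claim that
$$w(s)^2(1-y(s)^2)\le1\quad\text{for all }s>0. \tag{7}$$
For $s\le r$, the left side is $s^2-(s^2+\beta)^2/(4v^2)$. Its derivative with respect to $s^2$ is at least $1-rc/v\ge0$, and its value at $s=r$ is 1.

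For $s=r(1+\tau)$ with $\tau>0$, convexity of $y$ gives
$$y(s)-c\ge c\,\frac{r^2-\beta}{r^2+\beta}\,\tau .$$
Moreover,
$$1-y^2\le(1-c^2)\exp\Big(-\frac{2c(y-c)}{1-c^2}\Big),\qquad w(s)^2\le r^2e^{2k\tau}.$$
Since $r^2(1-c^2)=1$, (7) follows from (6).

A prototype of norm $s$ excludes from $K_1(\beta)$ a fraction $\Pr\{U>(v/u)y(s)\}$ of the sphere. This is zero for $s\ge2v$, and w.h.p. Π has no point in $B_{1/2}$. On $[1/2,2v]$, the inequality $u<v$ and (7) show that $w^2(1-(v/u)^2y^2)$ is bounded by a constant less than 1. Divide this interval into finitely many short intervals, and apply Lemma 4 and the upper cap bound on each. The total excluded fraction is exponentially small.

The last assertion holds because $K_1(\beta)$ is convex and contains 0. ∎

**Lemma 6.** *For every $\gamma\in[0,1)$, there are $R\in(1.1,2)$ and $\varepsilon>0$ such that, w.h.p., at most a fraction $e^{-\varepsilon d}$ of each sphere of radius at most $R$ about 0 is covered at time 1. If $\gamma>\rho_*$, we can take $R>\sqrt2$. Moreover, $K_1(0)\subset B_d$ w.h.p.*

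*Proof.* Covering is monotone along rays, so it suffices to treat the sphere of radius $R$.

If $\gamma\le0.42$, take $R$ just below $r$. We have $2/\sqrt3\le r<2$, and $r>\sqrt2$ when $\gamma>\rho_*$. Since $k<1$, we have $L(b_R)=r-k(r-R)>R$. Apply Lemma 5 with $u=R$ and $\beta=\max(0,b_R-\eta')$, for small $\eta'>0$. W.h.p., $\beta\le2gR-g^2$, so the points of the sphere in $K_1(\beta)$ are uncovered.

If $\gamma>0.42$, take $R=1.415$. W.h.p. $g>0.42$, and covering a point of the sphere then requires a point of Π within distance $0.995$ of it. That has probability at most $0.995^d$, and Markov's inequality applies.

By (2), w.h.p. only $o(1.1^d)$ points of $\Pi\cap B_{1.1}$ are discarded. By the VC inequality, w.h.p. every half-space $\{p:\langle p,\omega\rangle\ge1/d\}$ with $\|\omega\|=1$ contains at least $1.1^d/3$ points of $\Pi\cap B_{1.1}$. Each therefore contains a prototype of norm at most $1.1$. So $s\omega\in K_1(0)$ implies $2s/d\le1.21$. ∎

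**Theorem 1.** *Under the assumptions of Section 2, let $V$ be the limit in distribution of the cost $D_n$ as $n\to\infty$. Let $d\to\infty$ with $\rho\in[0,1)$ fixed and $m^{1/d}\to\kappa\in[1,\infty]$. Put $\gamma=\rho/\kappa$, and let θ solve (5).*

*(i) If $\gamma\le\rho_*$, then $V^{1/d}\to1/\sin2\theta$ in probability. This limit exceeds 1 when $\gamma<\rho_*$.*

*(ii) If $\gamma>\rho_*$, then $0\le V-V_0\le e^{-\varepsilon d}$ w.h.p., for some $\varepsilon>0$. In particular, $V\to1$ in probability.*

*Proof.* By Lemma 6, $V=v_1(0)^d$ w.h.p.

(i) Here $\theta\ge\pi/4$, so $r^2c^2-1=\cot^2\theta-1\le0$. Lemma 5 gives $v_1(0)\gtrsim L(0)$ and $v_1(b+\eta)\gtrsim L(b+\eta)$. Lemma 3 gives $v_1(b)\lesssim L(b)$. Since $0\le b<b+\eta$, concavity and the last two bounds give $v_1(0)\lesssim L(0)$. Finally, $L(0)=r/(2c)=1/\sin2\theta$.

(ii) Write $K=K_1(0)$, and let $K^0\subset K$ be the cell of 0 with respect to all of Π. Take $R>\sqrt2$ and ε from Lemma 6. Since $R^2-R^4/4<1$, we can choose $s>1$ so close to 1 that
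$$s^2<\min(e^{\varepsilon},\,17/16,\,R^2/2),\qquad s^2\big(R^2-R^4/(4s^2)\big)<1 .$$
Let $\varphi(p)=\lambda\{x\in B_s:\|x-p\|<\|x\|\}$. Every point of $K\setminus K^0$ is closer to some discarded point than to 0. Hence
$$\lambda\big((K\setminus K^0)\cap B_s\big)\le\sum_{p\text{ discarded}}\varphi(p). \tag{8}$$
W.h.p. Π has no point in $B_{1/2}$, so $p_0$ contributes at most $(s^2-1/16)^{d/2}$. For the other points, we apply (2). Since φ is radial, Lemma 6 bounds the corresponding integral w.h.p. by
$$e^{-\varepsilon d}\int\varphi\,d\lambda+\int_{\|p\|>R}\varphi\,d\lambda\le e^{-\varepsilon d}s^{2d}+s^d\big(R^2-R^4/(4s^2)\big)^{d/2}.$$
Both terms are estimated by Fubini's theorem. For the second, the ball of radius $\|x\|$ about $x\in B_s$ lies in the ball of radius $s$ about $sx/\|x\|$. The part of that ball outside $B_R$ lies in a cap whose base is at distance $R^2/(2s)>s$ from 0. This cap is contained in a ball of radius $(R^2-R^4/(4s^2))^{1/2}$. Thus (8) is exponentially small w.h.p.

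It remains to treat the part of $K$ outside $B_s$. Put $F(u)=\lambda(K\cap B_u)$ and $s'=(1+s)/2$. We have
$$\mathrm E\lambda(K^0\setminus B_{s'})=\int_{\|x\|>s'}e^{-\|x\|^d}d\lambda(x)=e^{-s'^d}.$$
Together with (8) and $V_0\to1$, this shows that $F(s')\to1$ in probability, and that $F(s)-F(s')$ is exponentially small w.h.p. Since $K$ is convex, $\log F$ is concave, and so
$$\log\frac{F(d)}{F(s)}\le\frac{d}{s-s'}\log\frac{F(s)}{F(s')} .$$
The right side is exponentially small w.h.p. As $V=F(d)$ w.h.p., the claim follows. ∎

## 4. Numerical Values

Table 1 evaluates the formulas of Section 3. Its entries are limits, not experimental measurements. For a single mislabeled sample, $\gamma=\rho$. The third column is the radius within which almost all samples are kept, by Lemma 6 and (2). It plays the role of α in Laarhoven's formula.

Table 1. The cost of a mislabeled sample, relative to the unreduced 1-NN rule, is $(1/\sin2\theta+o(1))^d$.

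| γ | θ | $1/\sin\theta$ | $1/\sin2\theta$ |
|---|---|---|---|
| 0 (CNN) | 60.00° | 1.155 | 1.155 |
| 0.10 | 54.67° | 1.226 | 1.060 |
| 0.20 | 50.09° | 1.304 | 1.016 |
| 0.25 | 48.04° | 1.345 | 1.006 |
| $\rho_*$ | 45.00° | 1.414 | 1.000 |

Chou et al. [2] use $\rho=0$, 0.25, 0.5, 0.75 and 0.99. The first two values are below the threshold even for one labeling error. For uniform data with $\kappa^d$ errors, the other three are above it when κ is less than approximately 1.507, 2.260 and 2.984, respectively. When $\kappa>1/\rho_*\approx3.014$, every admissible ρ gives an exponential enlargement.

## 5. Conclusion

For separated classes in high dimension, a margin of about one third of $\delta_n$ is what GCNN needs to avoid magnifying an isolated labeling error. Any smaller fixed fraction magnifies the error exponentially, at the rate given by Theorem 1. Our result takes $n\to\infty$ before $d\to\infty$ and gives no finite-sample rate. It concerns a number of errors that does not grow with $n$, and classification by the single nearest prototype. Lemma 4 bounds the number of prototypes near an error, but we have not determined its exact growth rate.
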